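\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\mathrm d}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}
\title{Decoys, Reputation, and the Order of Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Which markets does a rival enter when the incumbent defends them from shared resources? We answer this question in the linear-quadratic Cournot model of Khachatryan and Lukyanov, with any number of markets, assuming that entry hurts the incumbent. Every optimal portfolio is a block of consecutively ranked markets together with at most $r$ larger decoys. The number $r$ is an explicit function of response costs, and the bound is attained. When the incumbent's type is known, every decoy loses money. If $r=0$, entry follows market size and a reputation for capability never attracts entry. If $r\geq1$ and the types are close, there are market sizes and a setup-cost density for which that reputation raises expected entry and hurts both types at every belief. With one further cost restriction and a suitable early market, frequent publication of conduct then leads the capable incumbent to imitate the weak one. Among publication rules, an interior one is best when publication is cheap, and a cheap capability audit is better still. The portfolio problem is solvable in polynomial time for fixed $r$ and is NP-hard in general.
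\end{abstract}

\section{Introduction}
\label{sec:introduction}

An incumbent that defends several markets from one pool of resources directs them to the markets with the most demand. It may leave smaller markets undefended. A rival can therefore enter a large market in order to be left alone in small ones. Which markets should such a rival choose, and does a reputation for responding strongly still keep it out?

We take up these questions in the model of \citet{kl2025}. The incumbent privately knows the cost of a resource shared among its cost-reducing investments. Its conduct in an early market may be published. A later rival chooses where to enter, the incumbent invests, and Cournot competition follows. Khachatryan and Lukyanov solve the game with two markets, each of which is defended whenever it is entered. The larger market then comes first, and only the scale of entry is at issue. We allow any number of markets and let the incumbent leave some undefended. We retain linear demand, quadratic costs, and the requirement that entry hurts the incumbent.

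Our main theorem describes the portfolios that can be optimal. Markets differ only in size and have the same setup cost, so one might expect entry to proceed from the largest downward. Let $d$ be the net curvature of local investment costs, and let $\gamma_H$ be the capable incumbent's shared-cost coefficient. Entry follows size for all market sizes, setup costs, and beliefs if and only if
\begin{equation}
 d(d+2\gamma_H)\geq\frac{16}{81}.
 \label{eq:threshold}
\end{equation}
Otherwise the entrant may pass over a market while entering both larger and smaller ones. We call the entered markets above such a gap decoys. A portfolio with $n$ decoys can be optimal exactly when $d(d+(n+1)\gamma_H)<16/81$. Apart from this bound, the only restriction on their ranks is that the largest market is among them, provided that enough small markets are entered below the last gap. Against a known type, no decoy covers its setup cost.

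The same inequality governs the sign of reputation. When it holds, a higher perceived capability weakly shrinks the portfolio at every setup cost. When it fails and the two types are close, we construct market sizes and a positive setup-cost density for which expected entry and both types' expected losses strictly increase with perceived capability. The entrant still earns less against the capable type in every portfolio. It expands because it needs a second decoy to keep that type away from the small markets.

This changes what publication does. In the constructed economies, if $d+\gamma_H\geq8/9$, there is an early market in which frequent publication makes the capable type forgo a profitable and socially useful investment. Past a threshold, more publication yields less investment and less dispersed beliefs. The best publication probability is interior when publication is cheap. A sufficiently cheap audit of capability outperforms every publication rule.

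The bound on decoys also determines how the entrant's problem can be solved. For a fixed technology, it leaves polynomially many candidate portfolios. When the technology is part of the input, the problem is NP-hard, although each market is described by a single number.

\subsection{Related literature}

The closest paper is \citet{kl2025}, from which we take the model, the policy instruments, and the concavity argument for the incumbent's problem. Their main theorem gives economies in which publication induces the weak type to invest and an audit is dominated. Their Appendix B treats finitely many markets, taking the best profit at each scale as given. It notes that monotone entry and continuous incumbent losses require further conditions. We characterize the underlying portfolios, show that \eqref{eq:threshold} delivers both properties, and show that monotonicity can be reversed when it fails.

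That joint diseconomies link otherwise separate markets is due to \citet{bgk1985}; \citet{arie2017} study competitive effects of multimarket contact without collusion. The idea of attacking one market to divert a rival's resources from another is discussed by \citet{mcgrath1998}. In \citet{cestone2005}, an entrant chooses one or two markets anticipating that the incumbent will reallocate internal funds. \citet{gelman1983} show how an entrant can stay small to avoid a response. Our contribution is to determine when diversion breaks the size ordering, how many markets it can involve, and what it does to reputation. Unlike the feints in \citet{hendricks2006}, our decoys mislead nobody.

Whether firms enter markets in a common order is examined by \citet{eaton2011}, who account for departures with firm- and market-specific shocks. Here departures arise without such shocks. \citet{jia2008} and \citet{arkolakis2023} solve interdependent location problems using complementarity or single-crossing conditions. Our entrant's profit is in general neither supermodular nor submodular, and we use an exchange argument instead.

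In \citet{kreps1982} and \citet{milgrom1982}, a reputation for toughness deters entry; \citet{dilme2026} show how exogenous news can weaken this deterrence. An incentive to look weak is known from other settings, including the accommodation strategies of \citet{fudenberg1984}. In \citet{harrington1986}, the incumbent signals high costs because the entrant's own costs are correlated with them. Here the incumbent's type says nothing about the entrant's technology, and capability is always bad news for the entrant.

Section \ref{sec:model} states the model. Section \ref{sec:order} characterizes portfolios, Section \ref{sec:reputation} studies reputation, and Section \ref{sec:policy} turns to disclosure. Section \ref{sec:limits} draws implications and lists the limits of the results. The appendices contain the constructions.

\section{The model}
\label{sec:model}

An incumbent knows its persistent type $\theta\in\{H,L\}$. Its rivals assign prior probability $\mu\in(0,1)$ to the capable type $H$. It competes first in a temporary early market and then against an entrant in up to $N$ later markets. Later payoffs have weight $\delta\in(0,1]$. The solution concept is perfect Bayesian equilibrium.

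\subsection{The later markets}

Market $i$ has inverse demand $c_0+A_i-q_{Ii}-q_{Ei}$. We call $A_i$ its size and, unless stated otherwise, take $A_1>\dots>A_N>0$. Both firms start with marginal cost $c_0$. The entrant draws a setup cost $z$, independently of everything else, from an atomless distribution $F$ on $[0,Z]$. It chooses a portfolio $S\subseteq\{1,\dots,N\}$ and pays $|S|z$.

The incumbent observes $S$ and lowers its marginal cost by $x_i\in[0,c_0]$ in each entered market, at total cost
\begin{equation}
 \frac\chi2\sum_{i\in S}x_i^2+\frac{\gamma_\theta}2\Bigl(\sum_{i\in S}x_i\Bigr)^2,
 \qquad d=\chi-\frac89>0,\quad 0<\gamma_H<\gamma_L.
 \label{eq:cost}
\end{equation}
Investments are observed and the firms choose quantities. If $x_i\leq A_i$, the incumbent's operating profit is $(A_i+2x_i)^2/9$, the entrant's is $(A_i-x_i)^2/9$, and consumer surplus is $(2A_i+x_i)^2/18$. If $x_i>A_i$, the entrant produces nothing and the incumbent earns $(A_i+x_i)^2/4$. An unentered market receives no investment and yields monopoly profit $A_i^2/4$ and total surplus $3A_i^2/8$.

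Given the optimal response of type $\theta$, let $B_\theta(S)$ be the entrant's operating profit. Let $\ell_\theta(S)$ be the incumbent's loss and $\omega_\theta(S)$ the gain in total surplus before setup costs, both relative to no entry. An entrant that assigns probability $p$ to $H$ maximizes $V(S,p)-|S|z$, where
\[
 V(S,p)=B_L(S)-pT(S),\qquad T(S)=B_L(S)-B_H(S).
\]
Let $S^*=S^*(p,z)$ be an optimal portfolio of largest cardinality. Expected losses and expected later surplus are
\[
 \Lambda_\theta(p)=\int\ell_\theta(S^*)\,\dd F,\qquad
 W(p)=\int\bigl[p\,\omega_H(S^*)+(1-p)\omega_L(S^*)-|S^*|z\bigr]\dd F.
\]

\begin{assumption}
\label{ass:loss}
Response costs satisfy $d+\gamma_H>32/45$, and $c_0$ exceeds every market size.
\end{assumption}

We maintain this assumption throughout. Its first part says that the response to single-market entry is interior and leaves the incumbent worse off, as required by Assumption 1 of \citet{kl2025}. The second part keeps the cap on investment slack. Payoffs do not otherwise depend on $c_0$, so we take it large in all constructions.

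\subsection{The early market and disclosure}

In the early market, of size $A_P$, the incumbent faces a rival that has already entered. It either responds with a fixed cost reduction $y\in(0,A_P)$, at cost $(\chi+\gamma_\theta)y^2/2$, or does nothing. Responding changes its current profit by
\begin{equation}
 g_\theta=\frac{4A_Py}9-\frac{d+\gamma_\theta}2y^2
 \label{eq:early}
\end{equation}
and changes current total surplus by $g_\theta+y^2/6$.

A policy consists of two probabilities. With probability $\alpha$, an audit publicly reveals the type before the early action. If there is no audit, the action is published with probability $\tau$, and otherwise the entrant learns nothing. Both lotteries are independent of type and conduct. Welfare is expected total surplus less the policy cost $\alpha c_\alpha+(1-\alpha)\tau c_\tau$, where $c_\alpha,c_\tau\geq0$.

\section{Competitive responses and the order of entry}
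\label{sec:order}

\subsection{The incumbent's response}

We omit the type subscript when only one type is involved. Define
\begin{equation}
 e=\frac4{9d},\qquad h=e-1,\qquad \nu=\frac d\gamma,\qquad
 K=h(h+2)\nu=\frac{16/81-d^2}{d\gamma}.
 \label{eq:constants}
\end{equation}
Only $\nu$ and $K$ depend on the type, and $\nu_L<\nu_H$. Assumption \ref{ass:loss} implies
\begin{equation}
 h\nu<1,\qquad\text{and}\qquad K>2\ \Longrightarrow\ h>1.
 \label{eq:facts}
\end{equation}
The first inequality is $4/9-d<\gamma$. For the second, $K>2$ means $d(d+2\gamma)<16/81$. Then $d<4/9$, so $d+2\gamma>64/45-d>44/45$, and hence $d<20/99<2/9$.

Lemmas \ref{lem:response}--\ref{lem:formula} allow markets of equal size.

\begin{lemma}
\label{lem:response}
For nonempty $S$, let $a=a(S)$ be the unique solution of
\begin{equation}
 \nu a=\sum_{i\in S}(A_i-a)_+.
 \label{eq:cutoff}
\end{equation}
The unique optimal response is $x_i=e(A_i-a)_+<A_i$. Adding a market $j$ leaves the cutoff unchanged if $A_j\leq a(S)$, and otherwise gives $a(S)<a(S\cup\{j\})<A_j$. Adding any market to any portfolio strictly raises both $B$ and $\ell$.
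\end{lemma}

\begin{proof}
The left side of \eqref{eq:cutoff} minus the right side is continuous and strictly increasing in $a$, negative at zero, and positive at the largest size. Adding $j$ lowers this difference for $a<A_j$ and leaves it unchanged for $a\geq A_j$. This gives existence, uniqueness, and the claims about the cutoff.

Net of local cost, the incumbent's profit in market $i$ has second derivative $8/9-\chi$ below $x_i=A_i$ and $1/2-\chi$ above it, and its slope drops at that point. The objective is thus strictly concave, as in \citet[Lemma 1]{kl2025}. By \eqref{eq:cutoff}, $a\geq A_i/(1+\nu)$, so the proposed investment satisfies $x_i\leq e\nu A_i/(1+\nu)<A_i$. Total investment is $X=e\nu a$, so $\gamma X=4a/9$. The marginal return in market $i$ is $4(A_i-a)/9-dx_i$, which is zero if $A_i>a$ and nonpositive otherwise. The proposal is therefore the optimum.

Adding a market weakly raises $a$, which weakly raises the entrant's profit in every other market. The new market earns a positive profit, so $B$ rises. Finally, let $R(S)$ be the incumbent's maximal net gain from investing, so that $\ell(S)=\sum_{i\in S}5A_i^2/36-R(S)$. The cost \eqref{eq:cost} is superadditive across markets. Hence
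\[
 R(S\cup\{j\})-R(S)\leq R(\{j\})=\frac{8A_j^2}{81(d+\gamma)}<\frac{5A_j^2}{36},
\]
where the last step is Assumption \ref{ass:loss}.
\end{proof}

Call the markets in $D=\{i\in S:A_i>a\}$ \emph{defended}, and write $k=|D|\geq1$. Put $u_i=A_i-x_i>0$, so that $9B(S)=\sum_{i\in S}u_i^2$. Equation \eqref{eq:cutoff} gives
\begin{equation}
 a=\frac{\sum_{i\in D}A_i}{k+\nu},\qquad
 u_i=a-h(A_i-a)\quad(i\in D),\qquad
 \sum_{i\in D}u_i=a(k-h\nu).
 \label{eq:margins}
\end{equation}

\begin{lemma}
\label{lem:derivative}
As a function of one size $A_i$ with $i\in S$, the profit $B(S)$ is continuous and is differentiable except at finitely many points. Away from these points, its derivative is $2A_i/9$ if $i$ is undefended, and
\begin{equation}
 \frac{\partial B(S)}{\partial A_i}
 =\frac29\left[h^2(A_i-a)+a\,\frac{k-K}{k+\nu}\right]
 \label{eq:derivative}
\end{equation}
if $i$ is defended. Moreover, with $a$ and $k$ evaluated at each $\nu$,
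\begin{equation}
 T(S)=\frac{2e}9\int_{\nu_L}^{\nu_H}a^2\,\frac{k-h\nu}{k+\nu}\,\dd\nu>0.
 \label{eq:exposure}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:cutoff}, $a$ is the maximum of $\sum_{j\in J}A_j/(|J|+\nu)$ over $J\subseteq S$. It is therefore continuous, piecewise affine in $A_i$, and strictly decreasing in $\nu$. Along either parameter, $D$ is constant on each of finitely many intervals. On such an interval, changing an undefended size does not affect the response. For $i\in D$, \eqref{eq:margins} gives $\partial a/\partial A_i=1/(k+\nu)$ and
\[
 \frac92\frac{\partial B}{\partial A_i}
 =-hu_i+\frac e{k+\nu}\sum_{j\in D}u_j
 =h^2(A_i-a)+a\,\frac{(h+1)(k-h\nu)-h(k+\nu)}{k+\nu}.
\]
The last numerator is $k-K$. Similarly, $\partial u_j/\partial\nu=-ea/(k+\nu)$ for $j\in D$, so $9\,\partial B/\partial\nu=-2ea^2(k-h\nu)/(k+\nu)$. Integration gives \eqref{eq:exposure}, and $h\nu<1\leq k$ gives its sign.
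\end{proof}

Equation \eqref{eq:derivative} shows that a larger market can be worth less to the entrant. A market just above the cutoff draws investment away from the other defended markets. When $h>0$, the entrant sells little in those markets and gains little from the relief. It sells much more in the market that now attracts the investment. The net effect is negative if fewer than $K$ markets are defended.

\subsection{The entrant's portfolio}

A market is \emph{bypassed} by $S$ if it is not entered but some smaller market is. A \emph{decoy} is an entered market that is larger than a bypassed one. The entered markets other than the decoys have consecutive ranks. Define
\begin{equation}
 r=\#\Bigl\{n\in\{1,2,\dots\}:\ d\bigl(d+(n+1)\gamma_H\bigr)<\frac{16}{81}\Bigr\}
 =\max\{0,\lceil K_H\rceil-2\}.
 \label{eq:r}
\end{equation}
Thus $r=0$ is condition \eqref{eq:threshold}. For fixed $\gamma_H$, the number $r$ grows without bound as $d$ falls to zero.

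\begin{theorem}
\label{thm:portfolio}
Maintain Assumption \ref{ass:loss}.
\begin{enumerate}[label=(\roman*)]
\item For all market sizes, setup costs, and beliefs, every nonempty optimal portfolio contains market 1 and has at most $r$ decoys.
\item Conversely, let $J\subseteq\{1,\dots,n-1\}$ contain market 1 and have at most $r$ elements. For every sufficiently large $M$ and every $N\geq n+M$, there are distinct sizes and a setup cost at which
\[
 J\cup\{n+1,\dots,n+M\}
\]
is the unique optimal portfolio at $p=1$. It remains so after small changes in the sizes, the setup cost, and the belief.
\item If $p\in\{0,1\}$, the entrant's operating profit in each decoy of an optimal portfolio is strictly less than $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Replacing an entered market by a larger one leaves setup costs unchanged. We evaluate the replacement by raising the size of that market continuously and applying Lemma \ref{lem:derivative} to each type.

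Suppose $S\neq\varnothing$ omits market 1. Raise the size of a largest member $i$ of $S$ to $A_1$. This market is always defended, and $A_i-a\geq\nu a/k$ by \eqref{eq:cutoff}. The bracket in \eqref{eq:derivative} is therefore at least
\[
 a\left[\frac{h^2\nu}k+\frac{k-K}{k+\nu}\right]=\frac{a(k-h\nu)^2}{k(k+\nu)}>0.
\]
The replacement raises profit against both types, so $S$ is not optimal. This step needs only that market 1 is strictly the largest.

Next suppose $S$ has $m>r$ decoys. Then $m+1\geq K_H$. Also $m+1\geq K_L$, because $K_L\leq\max\{K_H,0\}$. Let $j$ be the smallest bypassed market, and raise the size of a smaller entered market $i$ to $A_j$. While $i$ is undefended, profit strictly rises. While it is defended, so are all $m$ decoys, since they are larger. Then $k\geq m+1\geq K$, and both terms in \eqref{eq:derivative} are nonnegative. The first is positive if $h\neq0$, and the second is positive if $h=0$. Again the replacement raises profit against both types.

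(ii) Appendix \ref{app:patterns} gives the construction. The markets in $J$ put the cutoff exactly at the size of $M$ small markets. Omitting one of them exposes the small markets to investment. Adding a bypassed market moves investment to a place where it hurts the entrant more.

(iii) Let $i$ be a decoy above a bypassed market $j$. By (i), $r\geq1$, so $h>1$. We must have $A_j>a(S)$. Otherwise, replacing a smaller entered market by $j$ would leave the response unchanged and raise profit. By Lemma \ref{lem:response}, $j$ is defended in $S\cup\{j\}$, whose cutoff $a'$ exceeds $a=a(S)$. Adding $j$ does not lower profit elsewhere, so optimality of $S$ gives
\[
 z\geq B(S\cup\{j\})-B(S)\geq\frac{(ea'-hA_j)^2}9>\frac{(ea-hA_i)^2}9=\frac{u_i^2}9.\qedhere
\]
\end{proof}

For an example, take a known type with $\chi=17/18$ and $\gamma=2/3$, so that $e=8$ and $\nu=1/12$. There is one market of size 650, one of size 625, and twelve of size 600. Let $z=37{,}000$, and round profits to integers. Entered by themselves, the twelve small markets earn $35{,}708$ each and do not cover their setup costs. Entering market 1 raises the cutoff to 600. That market earns only $6{,}944$, but each small market is now undefended and earns $40{,}000$, which makes the portfolio profitable. Adding market 2 would raise the cutoff to 612 and total operating profit by $36{,}517$, which is less than $z$. The entrant therefore enters every market except the second largest.

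In this example, market 2 earns about $6{,}400$ by itself and would add about $46{,}000$ to the twelve small markets alone. Markets 1 and 2 are thus complements when nothing else is entered and substitutes when the small markets are entered.

\subsection{The role of undefended markets}

Gaps do not appear if every market is always defended. The reason is a form of increasing returns that we use again in Section \ref{sec:reputation}.

\begin{lemma}
\label{lem:returns}
Suppose $h>0$, $S\neq\varnothing$, $j\notin S$, and every market is defended in $S\cup\{j\}$. Then $B(S\cup\{j\})-B(S)>B(S)/|S|$.
\end{lemma}

\begin{proof}
Every market is also defended in $S$. Let $k=|S|$, let $a=a(S)$, and let $\bar A$ be the mean size in $S$. By \eqref{eq:margins},
\[
 9B(S)=h^2\sum_{i\in S}(A_i-\bar A)^2+a^2\,\frac{(k-h\nu)^2}k.
\]
Adding $j$ lowers neither the sum of squared deviations nor the cutoff. It therefore raises $9B$ by at least $a^2[1-(h\nu)^2/(k(k+1))]$. Since $0<u_i\leq a$, we also have $9B(S)/k\leq(a/k)\sum_{i\in S}u_i=a^2(1-h\nu/k)$. The claim follows from $0<h\nu<1$.
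\end{proof}

Suppose both types defend all $N$ markets when all are entered, and hence in every portfolio. If $h>0$, Lemma \ref{lem:returns} shows that the entrant enters everywhere or nowhere. If $h\leq0$, then $r=0$. In neither case is a market bypassed. The interiority condition of \citet{kl2025}, extended to $N$ markets, would therefore exclude decoys altogether.

\subsection{Finding the optimal portfolio}

\begin{proposition}
\label{prop:complexity}
Under Assumption \ref{ass:loss}, for fixed $r$, an optimal portfolio can be found by comparing $O(N^{r+1})$ candidates. If $d$ is part of the input and equal sizes are allowed, deciding whether the entrant can attain a given payoff is NP-hard, even for a known type with $\gamma=1$.
\end{proposition}

\begin{proof}
There are $N+1$ portfolios without decoys. By Theorem \ref{thm:portfolio}, any other optimal portfolio is determined by at most $r-1$ decoys besides market 1 and by the two ends of its block. Appendix \ref{app:hardness} proves the second claim. The entrant wants decoys that put the cutoff exactly at the size of the small markets, and selecting them encodes a subset-sum problem.
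\end{proof}

\section{Reputation and deterrence}
\label{sec:reputation}

By \eqref{eq:exposure}, capability lowers the entrant's profit in every nonempty portfolio. By Lemma \ref{lem:response}, every additional market hurts the incumbent. These two facts do not imply that the incumbent gains from appearing capable.

\begin{theorem}
\label{thm:reputation}
Fix $d$ and $\gamma_H$ satisfying Assumption \ref{ass:loss}.
\begin{enumerate}[label=(\roman*)]
\item Suppose \eqref{eq:threshold} holds. For every $\gamma_L>\gamma_H$ and all market sizes, $S^*(p,z)$ has the form $\{1,\dots,m\}$ with $m\geq0$, and it weakly shrinks as $p$ rises. For every atomless $F$, both $\Lambda_H$ and $\Lambda_L$ are continuous and nonincreasing. They are strictly decreasing if $F$ has a positive density and $Z\geq A_1^2/9$.
\item Suppose \eqref{eq:threshold} fails. For every $\gamma_L>\gamma_H$ sufficiently close to $\gamma_H$, there are finitely many markets of distinct sizes and a continuous, positive density on $[0,A_1^2/9]$ with the following properties. The expected number of entered markets, $\Lambda_H$, and $\Lambda_L$ are affine and strictly increasing in $p$ on $[0,1]$, and $W$ is a strictly convex quadratic.
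\end{enumerate}
\end{theorem}

\begin{proof}
(i) Theorem \ref{thm:portfolio} gives the form of the portfolio. Fix $\nu$ and pass from $\{1,\dots,m\}$ to $\{1,\dots,m+1\}$. Either the new market is undefended and the response is unchanged, or all $m+1$ markets are defended and the cutoff rises. Thus neither $a$ nor $k$ falls. The ratio $(k-h\nu)/(k+\nu)=1-e\nu/(k+\nu)$ is positive and increasing in $k$. By \eqref{eq:exposure}, $T(\{1,\dots,m\})$ is nondecreasing in $m$. A rise in $p$ therefore weakly lowers the payoff of a larger portfolio relative to a smaller one, so the largest maximizer cannot grow. Since losses increase with the portfolio, $\Lambda_\theta$ is nonincreasing.

At a given $p$, portfolios of different cardinalities tie at only finitely many $z$. At all other costs, $S^*$ is locally constant in $p$, and dominated convergence gives continuity. Entry occurs when $z\leq\max_{m\geq1}V(\{1,\dots,m\},p)/m$. This bound lies in $(0,A_1^2/9)$ and strictly falls with $p$. Under a positive density, any increase in $p$ therefore removes a positive mass of entrants.

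(ii) Appendix \ref{app:reputation} constructs two large markets and many small ones. Market 1 alone keeps type $L$ out of the small markets, whereas both large markets are needed to keep type $H$ out. The entrant's willingness to pay for market 2 consequently rises with $p$. The density puts enough weight on the setup costs at which market 2 is the marginal decision.
\end{proof}

Proposition 1 of \citet{kl2025} describes an equilibrium in which frequent publication induces the weak type to imitate the capable one. Its proof uses the later markets only through the continuity and strict monotonicity of the $\Lambda_\theta$. Under \eqref{eq:threshold} and the density condition in part (i), that proposition therefore holds for any number of markets. Its conditions on early gains are still needed, but interior responses and a separate ordering of the $T(S)$ are not.

\section{Disclosure and welfare}
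\label{sec:policy}

We now add an early market to the economies of Theorem \ref{thm:reputation}(ii). Write $\Lambda_\theta(p)=\Lambda_\theta(0)+v_\theta p$, where $v_\theta>0$. Let $w>0$ be the coefficient of $p^2$ in $W$, and put $G=\delta w\mu(1-\mu)$.

\begin{theorem}
\label{thm:policy}
Take an economy from Theorem \ref{thm:reputation}(ii) with $d+\gamma_H\geq8/9$. For any $\mu$, $\delta$, and $\tau_0\in(1-\mu,1)$, there is an early market with $g_H>0>g_L$ such that:
\begin{enumerate}[label=(\roman*)]
\item Without an audit, the equilibrium outcome is unique for every $\tau$, up to entry ties of probability zero. Type $L$ never responds, and type $H$ responds with probability
\begin{equation}
 \rho(\tau)=\min\left\{1,\ \frac{1-(1-\mu)\tau/\tau_0}{\mu}\right\}.
 \label{eq:rho}
\end{equation}
\item Without an audit, total surplus before policy costs and the variance of the entrant's posterior both strictly increase on $[0,\tau_0]$ and strictly decrease on $[\tau_0,1]$.
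\item If $G-c_\alpha>\tau_0(G-c_\tau)_+$, every optimal policy has $\alpha=1$. If this inequality is strictly reversed and $c_\tau<G$, the unique optimal policy is $\alpha=0$ and $\tau=\tau_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $g_H=\tau_0\delta v_H$ and $g_L=-2\delta v_L$. These values satisfy \eqref{eq:early} when
\[
 y=\sqrt{\frac{2(g_H-g_L)}{\gamma_L-\gamma_H}},\qquad
 A_P=\frac{9g_H}{4y}+\frac98(d+\gamma_H)y.
\]
The restriction $d+\gamma_H\geq8/9$ ensures $y<A_P$.

(i) Whatever the entrant believes, type $L$ gains at most $g_L+\delta v_L<0$ by responding, so it never responds. At $\tau=0$, type $H$ responds because $g_H>0$. Let $\tau>0$, and suppose $H$ responds with probability $\rho$. The posterior after a published absence of response is $p_A=\mu(1-\rho)/(1-\mu\rho)$. If $p_R$ is the posterior after a published response, $H$ gains $\delta v_H[\tau_0-\tau(p_R-p_A)]$ by responding. At $\rho=0$ this is positive for any $p_R\leq1$, because $\tau_0>1-\mu$. Hence $\rho>0$ and $p_R=1$, and the gain is
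\[
 \delta v_H\left[\tau_0-\tau\,\frac{1-\mu}{1-\mu\rho}\right].
\]
It is strictly decreasing in $\rho$. It is nonnegative at $\rho=1$ exactly when $\tau\leq\tau_0$, and otherwise it has one zero in $(0,1)$. This gives \eqref{eq:rho}.

(ii) The posterior has mean $\mu$ and variance $\tau\mu\rho(1-\mu)^2/(1-\mu\rho)$. By \eqref{eq:rho}, the variance equals $\tau\mu(1-\mu)$ for $\tau\leq\tau_0$ and $\tau_0\rho(\tau)\mu(1-\mu)$ for $\tau\geq\tau_0$. Expected later surplus is $W(\mu)$ plus $w$ times this variance. The gross gain over no disclosure is therefore
\begin{equation}
 \Gamma(\tau)=
 \begin{cases}
 \tau G,&\tau\leq\tau_0,\\
 \tau_0\rho(\tau)G-\mu\bigl(1-\rho(\tau)\bigr)\bigl(g_H+y^2/6\bigr),&\tau\geq\tau_0.
 \end{cases}
 \label{eq:gain}
\end{equation}
Both claims follow because $\rho$ strictly decreases above $\tau_0$.

(iii) After an audit, $H$ responds, $L$ does not, and the posterior variance is $\mu(1-\mu)$. The gross gain is $G$. The net gain from a policy is thus $\alpha(G-c_\alpha)+(1-\alpha)[\Gamma(\tau)-c_\tau\tau]$. By \eqref{eq:gain}, the bracket has maximum $\tau_0(G-c_\tau)_+$, attained only at $\tau_0$ when $c_\tau<G$. Linearity in $\alpha$ completes the proof.
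\end{proof}

The cost restrictions are compatible: $d=1/20$ and $\gamma_H=1$ satisfy them. The early gains have the same signs as in \citet{kl2025}, but imitation runs in the other direction. The capable type hides because being recognized would bring the entrant into a second large market. An audit removes the reason to hide. It also improves later allocation, since it directs the second decoy toward the type against which that market creates more surplus.

\section{Competition implications and limits}
\label{sec:limits}

The results bear on how entry is interpreted. A firm may operate at a loss in its largest market, ignore the next one, and serve many smaller ones, without any local advantage or plan to recoup losses later. Its current profits in the small markets pay for the large one. The model restricts this explanation: the largest market must be entered, and the number of decoys is bounded independently of the number of markets. With separable response costs, profit is additive and increasing in size, and no market is bypassed.

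The results also qualify the case for publishing conduct. Knowing that a capable incumbent is worse for entrants, and that entry is worse for the incumbent, does not establish that publication rewards a show of capability. That depends on which entry decision is marginal. If it is the decision to enter at all, capability deters. If it is the decision to add a decoy, capability can attract entry.

Several limits should be kept in view. The threshold and the number $r$ rely on linear demand, quadratic response costs, and a common setup cost. Theorem \ref{thm:portfolio}(ii) requires a long block of small markets, so we do not list the possible portfolios for each given $N$. Theorems \ref{thm:reputation}(ii) and \ref{thm:policy} are existence results for nearby types. They do not measure the size of the effects or classify economies with distant types. They also use a nonuniform density. With uniform costs and $Z\geq A_1^2/9$, the envelope theorem gives an expected number of entered markets equal to $V(\{1,\dots,N\},p)/Z$, which falls with $p$. Finally, the policy comparison covers only audits and random publication.

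\clearpage
\appendix

\section{Constructing entry patterns}
\label{app:patterns}

\subsection{A profit formula}

Each construction uses a set $C$ of $M$ \emph{small} markets of size 1, together with some larger markets. Write $A_i=1+t_i$ with $t_i\geq0$, write $a(S)=1+s$, and define
\[
 \Phi(S)=9B(S)-|S|,\qquad E(S)=\sum_{i\in S}t_i-\nu.
\]
If $9z=1-\xi$, nine times the entrant's payoff against a known type is $\Phi(S)+\xi|S|$.

\begin{lemma}
\label{lem:formula}
Suppose $h>1$ and $S\neq\varnothing$. Then $s=(\sum_{i\in D}t_i-\nu)/(k+\nu)$ has the sign of $E(S)$, and
\begin{equation}
 \Phi(S)\leq-2h\nu+h^2\sum_{i\in D}t_i^2+\sum_{i\in S\setminus D}(2t_i+t_i^2)+2(k-K)s,
 \label{eq:formula}
\end{equation}
with equality if $E(S)=0$. If $E(S)<0$ and $S$ contains at least $M_0=\lceil2K+\nu\rceil$ small markets, then $D=S$ and $2(k-K)s\leq E(S)$.
\end{lemma}

\begin{proof}
The expression for $s$ is \eqref{eq:margins}. Its sign follows by evaluating both sides of \eqref{eq:cutoff} at $a=1$. By \eqref{eq:cutoff} and \eqref{eq:margins},
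\begin{align*}
 \sum_{i\in D}u_i^2&=(k-2h\nu)(1+s)^2+h^2\sum_{i\in D}(t_i-s)^2,\\
 \sum_{i\in D}(t_i-s)^2&=\sum_{i\in D}t_i^2-2\nu s-(k+2\nu)s^2.
\end{align*}
Hence $\Phi(S)$ equals the right side of \eqref{eq:formula} minus $[(h^2-1)k+2h(h+1)\nu]s^2$, and the bracket is positive. If $E(S)<0$, then $a<1$, so $D=S$ and $s=E(S)/(k+\nu)$. Finally, $k\geq2K+\nu$ gives $2(k-K)/(k+\nu)\geq1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:portfolio}(ii)}

Work with type $H$. Since $1\leq|J|\leq r$, we have $|J|+1<K$, and $h>1$ by \eqref{eq:facts}. For small $\eta>0$, take the small markets $C$ and $n$ larger markets with
\[
 t_i=\eta^i\quad(2\leq i\leq n),\qquad t_1=\nu-\sum_{i\in J\setminus\{1\}}\eta^i.
\]
Then $A_1>\dots>A_n>1$. By the first step in the proof of part (i), a nonempty optimal portfolio has the form $Q\cup C'$, where $1\in Q\subseteq\{1,\dots,n\}$ and $C'\subseteq C$. Since $E(J\cup C')=0$,
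\[
 \Phi(J\cup C')=\Phi^*:=-2h\nu+h^2\sum_{i\in J}t_i^2\qquad\text{for every }C'.
\]

Suppose $Q\neq J$ and $|C'|\geq M_0$. Let $l\geq2$ be the first index at which $Q$ and $J$ differ. The remainder terms below do not depend on $C'$ or $M$.

If $l\in J\setminus Q$, then $E(Q\cup C')=-\eta^l+O(\eta^{l+1})<0$. Lemma \ref{lem:formula} gives
\[
 \Phi(Q\cup C')-\Phi^*\leq h^2\sum_{i>l}\eta^{2i}+E(Q\cup C')=-\eta^l+O(\eta^{l+1}).
\]
If $l\in Q\setminus J$, put $D=Q\cap\{1,\dots,l\}$, so that $2\leq k\leq|J|+1<K$. The number
\[
 s=\frac{\sum_{i\in D}t_i-\nu}{k+\nu}=\frac{\eta^l+O(\eta^{l+1})}{k+\nu}
\]
lies strictly between $\eta^{l+1}$ and $\eta^l$. Thus $1+s$ solves \eqref{eq:cutoff}, and $D$ is indeed the defended set. By \eqref{eq:formula},
\[
 \Phi(Q\cup C')-\Phi^*\leq-\frac{2(K-k)}{k+\nu}\,\eta^l+O(\eta^{l+1}).
\]
There are finitely many sets $Q$. We can therefore fix $\eta$ and $\varphi\in(0,1)$, independently of $M$, so that $\Phi(Q\cup C')\leq\Phi^*-\varphi$ in both cases.

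Choose $9z=1-\xi$ with $0<\xi<\varphi/n$. Nine times the payoff of $J\cup C$ is $\Phi^*+\xi(|J|+M)$. This exceeds the corresponding value for $J\cup C'$ with $C'\neq C$. It also exceeds $\Phi^*-\varphi+\xi(n+M)$, which bounds the value of $Q\cup C'$ when $Q\neq J$ and $|C'|\geq M_0$. The remaining portfolios, including the empty one, have fewer than $M_0$ small markets, so their payoffs are bounded independently of $M$. Hence $J\cup C$ is uniquely optimal for all large $M$.

Add $N-n-M$ markets of distinct sizes below $\min\{3\sqrt z,A_1/(1+\nu)\}$. In any portfolio containing market 1, they are undefended and do not cover their setup costs, so the optimum is unchanged. Unique optimality is a finite set of strict inequalities between continuous payoffs. It survives making the sizes in $C$ distinct, and it survives further small changes in sizes, $z$, and $p$.\qed

\section{An economy in which reputation attracts entry}
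\label{app:reputation}

This appendix proves Theorem \ref{thm:reputation}(ii). Since \eqref{eq:threshold} fails, $K_H>2$ and $h>1$. Fix $\varepsilon\in(0,\nu_H)$ with $h^2\varepsilon<2(K_H-2)/(2+\nu_H)$, and let $\Delta=\nu_H-\nu_L$. For every $\gamma_L$ close enough to $\gamma_H$,
\begin{equation}
 \Delta<\varepsilon<\nu_L,\qquad
 \psi:=\frac{2\varepsilon(K_L-2)}{2+\nu_L}-h^2\varepsilon^2-2e\Delta>0.
 \label{eq:close}
\end{equation}
Take $A_1=1+\nu_L$, $A_2=1+\varepsilon$, and $M$ small markets. Put $S_0=\{1\}\cup C$ and $S_1=\{1,2\}\cup C$.

\subsection{The value of the second decoy}

Let $\nu\in[\nu_L,\nu_H]$ and $C'\subseteq C$. In $\{1\}\cup C'$, we have $E=\nu_L-\nu$. The small markets are undefended at $\nu_L$, where $a=1$. At every larger $\nu$, all markets are defended and $a<1$. In $\{1,2\}\cup C'$, the cutoff is given by
\[
 s=\frac{\nu_L+\varepsilon-\nu}{2+\nu}\in(0,\varepsilon),
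\]
so exactly markets 1 and 2 are defended at every $\nu$.

For $S_0$ and $\nu>\nu_L$, the integrand in \eqref{eq:exposure} is below one and tends to one uniformly as $M\to\infty$. Thus $9T(S_0)<2e\Delta$ and $9T(S_0)\to2e\Delta$. For $S_1$, the inequality $\varepsilon<\nu$ gives $a\leq2(1+\nu)/(2+\nu)$, and hence $a^2\leq1+\nu$. Since $h>1$, the integrand is at most $(1+\nu)(2-\nu)/(2+\nu)<1$. Thus $9T(S_1)$ is below $2e\Delta$ and does not depend on $M$. For large $M$,
\begin{equation}
 0<\beta:=T(S_0)-T(S_1)<\frac{2e\Delta}9.
 \label{eq:beta}
\end{equation}

Define the return to market 2 and the average return to $S_0$:
\[
 \zeta(p)=V(S_1,p)-V(S_0,p)=\zeta(0)+\beta p,\qquad
 \bar z(p)=\frac{V(S_0,p)}{M+1}.
\]
The first is increasing in $p$, and the second is decreasing. Lemma \ref{lem:formula} gives
\begin{equation}
 \Phi_L(S_0)=(1-h\nu_L)^2-1<0,\qquad
 9\zeta(0)-1=\Phi_L(S_1)-\Phi_L(S_0)\leq-\psi-2e\Delta.
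 \label{eq:levels}
\end{equation}
Hence $9\zeta(1)<1-\psi$, while $9\bar z(1)\to1$ as $M\to\infty$. Also $\zeta(0)>0$ by Lemma \ref{lem:response}. Fix $M$ large enough that \eqref{eq:beta} holds and
\begin{equation}
 0<\zeta(0)<\zeta(1)<\bar z(1)<\bar z(0)<A_1^2/9.
 \label{eq:ordering}
\end{equation}

\subsection{The entrant's choice}

Consider a portfolio that contains market 1 and omits a small market. We claim that, against either type, adding that market yields strictly more than the portfolio's average operating profit. For type $H$ and a portfolio without market 2, this is Lemma \ref{lem:returns}. In the other three cases the small markets are undefended, so the addition yields $1/9$ and $\Phi$ does not depend on how many of them are entered. The average is then below $1/9$, because \eqref{eq:exposure} and \eqref{eq:levels} give $\Phi_H(S_1)<\Phi_L(S_1)<\Phi_L(S_0)<0$.

These finitely many strict inequalities and \eqref{eq:ordering} persist when the sizes in $C$ are perturbed slightly to make them distinct. We make this perturbation and keep the same notation, with $\beta=\zeta(1)-\zeta(0)>0$.

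A nonempty optimal portfolio contains market 1 and has expected average operating profit of at least $z$. By the claim, it omits no small market. Apart from ties, the entrant therefore chooses
\[
 S_1\ \text{ if }z<\zeta(p),\qquad
 S_0\ \text{ if }\zeta(p)<z<\bar z(p),\qquad
 \varnothing\ \text{ if }z>\bar z(p).
\]

\subsection{Losses and surplus}

Choose a continuous, positive density on $[0,A_1^2/9]$ that equals a constant $f_1$ on $[\zeta(0),\zeta(1)]$ and a constant $f_0$ on $[\bar z(1),\bar z(0)]$. The intervals are disjoint, so any positive ratio $f_0/f_1$ is feasible. Then
\[
 \Lambda_\theta(p)=\ell_\theta(S_0)F(\bar z(p))+[\ell_\theta(S_1)-\ell_\theta(S_0)]F(\zeta(p))
\]
is affine, with slope
\[
 f_1\beta[\ell_\theta(S_1)-\ell_\theta(S_0)]-f_0\,\frac{T(S_0)\ell_\theta(S_0)}{M+1}.
\]
The first term is positive by Lemma \ref{lem:response}. The expected number of entered markets is also affine, with slope $f_1\beta-f_0T(S_0)$. All three slopes are positive when $f_0/f_1$ is small.

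It remains to sign the curvature of $W$. Multiplying the incumbent's first-order conditions by $x_i$ and summing gives $R=\frac29\sum_iA_ix_i$. The payoffs in Section \ref{sec:model} then give
\[
 B=\frac19\sum_iA_i^2-R+\frac19\sum_ix_i^2,\qquad
 \omega=\frac5{72}\sum_iA_i^2+R+\frac16\sum_ix_i^2.
\]
Eliminating $\sum_ix_i^2$ yields
\begin{equation}
 \omega_\theta(S)=\frac32B_\theta(S)+\frac52R_\theta(S)-\frac7{72}\sum_{i\in S}A_i^2.
 \label{eq:identity}
\end{equation}
By the envelope theorem, $R_H(S)-R_L(S)=\frac12\int_{\gamma_H}^{\gamma_L}X^2\,\dd\gamma$. Total investment $X=e\nu a$ is at least as large in $S_1$ as in $S_0$, so this difference is too. Equation \eqref{eq:identity} therefore implies
\[
 \sigma:=[\omega_H(S_1)-\omega_H(S_0)]-[\omega_L(S_1)-\omega_L(S_0)]\geq\frac32\beta.
\]
Writing $\omega(S,p)=p\,\omega_H(S)+(1-p)\omega_L(S)$, we have
\[
 W(p)=\int_0^{\bar z(p)}[\omega(S_0,p)-(M+1)z]\,\dd F
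 +\int_0^{\zeta(p)}[\omega(S_1,p)-\omega(S_0,p)-z]\,\dd F.
\]
Each integral is quadratic in $p$, because its upper limit is affine and moves within an interval of constant density. The coefficient of $p^2$ in the first is $f_0$ times a number that does not depend on $F$. In the second it is $f_1(\sigma\beta-\beta^2/2)\geq f_1\beta^2$. Thus $W$ is a strictly convex quadratic when $f_0/f_1$ is small.\qed

\section{Hardness of the portfolio problem}
\label{app:hardness}

We are given positive integers $m_1,\dots,m_n$ with sum $\bar m$, an integer target $1\leq m_*\leq\bar m$, and an integer $1\leq q\leq n$. Call $J\subseteq\{1,\dots,n\}$ a solution if $|J|=q$ and $\sum_{i\in J}m_i=m_*$. Deciding whether a solution exists is NP-hard. Indeed, given an instance of the NP-complete subset-sum problem \citep{garey1979} with $q$ numbers, append $q$ zeros, add one to every number, and add $q$ to the target.

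Set $\gamma=1$ and $d=\nu=1/(12(n+2))$. Assumption \ref{ass:loss} holds, and \eqref{eq:constants} gives $K\geq2(n+2)$ and $5(n+2)\leq h\leq6(n+2)$. Put
\[
 \varepsilon=\frac1{4h^2},\qquad\eta=\frac1{(1+\bar m)^2},\qquad
 \xi=h^2\varepsilon^2=\frac\varepsilon4,\qquad 9z=1-\xi.
\]
Take $M$ small markets and markets $0,1,\dots,n$ with
\[
 t_0=\nu-\varepsilon(q+\eta m_*),\qquad t_i=\varepsilon(1+\eta m_i)\quad(1\leq i\leq n).
\]
Since $(n+3)\varepsilon<\nu$, we have $t_0>2\varepsilon>t_i>\varepsilon$. Market 0 is strictly the largest, so a nonempty optimal portfolio has the form $S=\{0\}\cup J\cup C'$. For such a portfolio,
\[
 E=E(S)=\varepsilon\Bigl[|J|-q+\eta\Bigl(\sum_{i\in J}m_i-m_*\Bigr)\Bigr].
\]
Because $\eta\bar m<1$, we have $E=0$ exactly when $J$ is a solution. Because $1/\eta$ is an integer, $|E|\geq\varepsilon\eta$ otherwise.

Suppose $|C'|\geq M_0$. If $E\geq0$, then $E<\varepsilon|J|$, so $s=E/(|J|+1+\nu)\in[0,\varepsilon)$ gives the cutoff and $D=\{0\}\cup J$. Since $k\leq n+1$ and $K\geq2(n+2)$, we get $2(k-K)s\leq-E$. If $E<0$, the last part of Lemma \ref{lem:formula} applies. In both cases,
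\[
 \Phi(S)\leq-2h\nu+h^2t_0^2+h^2\sum_{i\in J}t_i^2-|E|,
\]
with equality if $E=0$. Using $t_i^2=2\varepsilon t_i-\varepsilon^2+(t_i-\varepsilon)^2$ and $\sum_{i\in J}t_i=E+\nu-t_0$, we obtain
\[
 h^2\sum_{i\in J}t_i^2+\xi|J|=\frac{E+\nu-t_0}2+\frac{\varepsilon\eta^2}4\sum_{i\in J}m_i^2.
\]
The last term lies in $[0,\varepsilon\eta/4]$. Define
\[
 U^*=-2h\nu+h^2t_0^2+\frac{\nu-t_0}2+\xi(M+1)\geq\xi M-2.
\]
If $J$ is a solution and $C'=C$, then $\Phi(S)+\xi|S|\geq U^*$. If $J$ is not a solution, then
\[
 \Phi(S)+\xi|S|\leq U^*-\frac{|E|}2+\frac{\varepsilon\eta}4<U^*.
\]

All sizes are below 2, so any portfolio with fewer than $M_0$ small markets has $\Phi(S)+\xi|S|\leq4(n+1+M_0)$. Let $M$ be the least integer with $\xi M-2>4(n+1+M_0)$. Then $M\geq M_0$, and these portfolios also fall short of $U^*$. The entrant can therefore attain payoff $U^*/9$ if and only if a solution exists. Since $M=O(n^3)$ and all data are rationals of polynomial length, the reduction takes polynomial time.\qed

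\end{document}
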